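# How Far Should the Advanced Step Look Ahead? Exact Tracking Limits for Real-Time NMPC with Inexact Jacobians

Claude

*Autonomous unpublished manuscript*

Abstract— **The Advanced Step Real Time Iteration (AS-RTI) spends the time between two measurements on a problem posed one sample ahead. We ask whether this time could be spent better, and what is gained by looking further ahead. We consider deterministic schemes that evaluate the optimality conditions $p$ times per sample and know their Jacobian only through approximations with contraction rate $\kappa$. Errors are measured by the residual of these conditions, in the worst case over all parameter sequences and problem dimensions. Given a one-step prediction, exact or not, the AS-RTI is exactly minimax optimal at every sampling instant. For smooth equality constrained problems, small parameter increments and exact predictions, we then find the limit of the best $\ell_2$ gain as the look-ahead grows. It improves on the AS-RTI by a factor below $\pi$, and this constant is sharp. If $\kappa^p<1/2$, a new scheme attains the limit by looking just two samples ahead.**

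## I. Introduction

Real-time algorithms for Nonlinear Model Predictive Control (NMPC) follow the solution of a parametric Optimal Control Problem (OCP) with a fixed amount of work per sample. The Real Time Iteration (RTI) [5] takes one Newton-type step per sample. The Multi-Level Iteration (MLI) [1] adds cheap steps that reuse old matrices. The Advanced Step Controller [22] solves the problem for a predicted state before the measurement arrives.

The AS-RTI of Nurkanović, Zanelli, Albrecht and Diehl [12] combines these ideas by iterating cheaply on the predicted problem. Its error bounds [12], [13], [6] build on those for predictor-corrector methods [19]. They are upper bounds, so they do not tell whether another use of the same evaluations would be more accurate. They also concern a prediction over one sample, although an NMPC controller predicts a whole trajectory. Longer predictions are used in [21], but to allow a solve to last several samples. We keep the work per sample fixed and ask what the predictions themselves are worth.

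The closest lower bound that we know is due to Madden, Becker and Dall'Anese [10]. It concerns first-order methods for time-varying strongly convex problems, without predictions and under a span condition, and it is matched up to a constant factor. Bounds up to constants for noisy affine fixed-point tracking appear in [8]. Prediction-correction methods [16], [7] exploit smooth dependence on time, which we do not assume. The limits in [9] concern information about future costs, not a computational budget. For a single equation, lower bounds are given in [11], [3], and the exact complexity of contractions in [14]. We know of no earlier result on the exact value of look-ahead at a fixed number of evaluations.

### A. Contributions and Outline

Consider deterministic schemes with $p$ evaluations per sample and Jacobian approximations of contraction rate $\kappa$, and put $\alpha=\kappa^p$. All worst cases range over problems of every dimension.

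Theorem 5 shows that no such scheme with a one-step prediction has a smaller worst-case residual than the AS-RTI, at any sampling instant.

Next, let $G_m$ be the best $\ell_2$ gain from small parameter increments to residuals, for smooth equality constrained problems and exact predictions over $m$ samples. Theorem 8 gives

$$
G_0=\frac{\kappa}{1-\alpha},\qquad G_1=\frac{\kappa\alpha}{1-\alpha},\qquad \lim_{m\to\infty}G_m=\kappa\,\Gamma(\alpha),
$$

where $\Gamma(\alpha)$ solves an explicit scalar equation. The first predicted sample thus gains the factor $1/\alpha$, while all later ones together gain less than $\pi$. For $\alpha<1/2$ we obtain $G_m=\kappa\alpha$ for every $m\ge2$. We also give a simpler rule that only changes the predicted state and whose bound holds across active set changes (Theorem 3).

Section II fixes the setting. Section III recalls the AS-RTI and constructs the hard problems. Section IV introduces two schemes with longer look-ahead, Section V proves the optimality results, and Section VI evaluates the bounds.

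## II. Parametric Problems and Real-Time Schemes

### A. Newton-type Steps

After discretization, the OCP with initial state $\xi$ takes the form

$$
\min_w\ \phi(w)\quad\text{s.t.}\quad b(w)+\Lambda\xi=0,\quad c(w)\ge0,
$$

with twice continuously differentiable functions. Let $z=(w,\lambda,\mu)$ and $F(z)=(\nabla\phi-\nabla b\,\lambda-\nabla c\,\mu,\ b,\ c)$, and let $J$ be the Jacobian of $F$. The Karush-Kuhn-Tucker (KKT) conditions are

$$
\eta\in F(z)+\mathcal N(z),\qquad \eta:=(0,-\Lambda\xi,0), \tag{1}
$$

where $\mathcal N$ is the normal cone of $\{z:\mu\ge0\}$. We call $\eta$ the parameter. A pair $(z,q)$ is *solved* if $q\in F(z)+\mathcal N(z)$.

A *step* from a solved pair $(z,q)$ toward a target $\zeta$ uses a Jacobian approximation $M$. It finds $z'$ and $n'\in\mathcal N(z')$ with

$$
F(z)+M(z'-z)+n'=\zeta . \tag{2}
$$

This is the usual Quadratic Program (QP). One evaluation of $F$ then gives the solved pair $(z',q')$, where $q'=F(z')+n'$.

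**Assumption 1** ($\kappa$ condition): There are an inner-product norm and a $\kappa\in(0,1)$ such that, for each available matrix $M$, every step has a unique solution and

$$
\|q'-\zeta\|\le\kappa\|q-\zeta\|. \tag{3}
$$

*Remark 1:* We have $q'-\zeta=F(z')-F(z)-M(z'-z)$. Without inequalities, (3) therefore holds if $\|(J(z)-M)M^{-1}\|\le\kappa$ for all $z$, which is a residual condition in the sense of [4]. For one matrix $M$ and the norm $\|M^{-1}\cdot\|_2$, it becomes the condition $\|M^{-1}(J(z)-M)\|_2\le\kappa$ of [12]. With inequalities, (3) holds if the QP solution map $(M+\mathcal N)^{-1}$ is $L$-Lipschitz and $\|J(z)-M\|\le\kappa/L$. The matrices may be frozen or refreshed between steps.

**Assumption 2** ($\omega$ and $\sigma$ conditions): There are no inequality constraints, and for all $z,z'$,

$$
\|J(z)-J(z')\|\le\omega\|z-z'\|,\qquad \|z-z'\|\le\sigma\|F(z)-F(z')\|.
$$

We state both assumptions globally for brevity. The upper bounds use them only near the iterates.

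### B. Schemes, Look-Ahead and Gain

A *scheme* is any deterministic algorithm of the following kind. It knows $\kappa$, the norm, $\Lambda$, $\mathcal N$, the approximations $M$, and a solved pair $(y^0,\eta^0)$ together with $F(y^0)$. It has no other access to $F$ than by evaluation.

At each sample $k\ge1$, the scheme makes at most $p$ evaluations in a *preparation phase*. It then receives $\eta^k$ and outputs $z^k$ in a *feedback phase* without evaluations. Memory and all other computations are unrestricted. The error is

$$
r^k:=\operatorname{dist}\big(\eta^k,\ F(z^k)+\mathcal N(z^k)\big).
$$

As in [12], the parameter sequence is treated as given. We write $e^k:=\eta^k-\eta^{k-1}$ and $\alpha:=\kappa^p$. For sequences, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the $\ell_2$ and supremum norms.

A scheme has *look-ahead* $m$ if it knows $\eta^i$ for all $i\le k+m-1$ during preparation phase $k$. A parameter sequence is *admissible* if only finitely many $e^k$ are nonzero and $e^k=0$ for $k<\max\{m,1\}$. The second condition lets the scheme see the first change coming.

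The scheme has *gain* $\gamma$ if there is a constant $c$ such that

$$
\|r\|_2\le\big(\gamma+c\,\omega\sigma^2\|e\|_\infty\big)\|e\|_2 \tag{4}
$$

for all admissible sequences and all problems, of any dimension, that satisfy Assumptions 1 and 2. We let $G_m$ be the infimum of the gains of schemes with look-ahead $m$.

## III. Algorithmic Ingredients

### A. The Advanced Step Real Time Iteration

**Algorithm 1:** AS-RTI with target $\zeta^k$, started from $q^0=\eta^0$.

1. *Preparation:* Take $p$ steps toward $\zeta^k$, starting from $(y^{k-1},q^{k-1})$. Call the result $(y^k,q^k)$.
2. *Feedback:* Solve (2) at $y^k$ with target $\eta^k$, and output the solution $z^k$.

The first preparation step re-solves the previous QP, so it is a level A iteration of the MLI. The other $p-1$ steps are inner iterations, and the last evaluation sets up the feedback QP.

With $\zeta^k$ equal to a prediction $\tilde\eta^k$ of $\eta^k$, this is the AS-RTI of [12]. With $\zeta^k=\eta^{k-1}$, it is the RTI with $p-1$ post iterations.

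**Lemma 1:** Under Assumption 1, Algorithm 1 satisfies

$$
\|q^k-\zeta^k\|\le\alpha\|q^{k-1}-\zeta^k\|,\qquad r^k\le\kappa\|\eta^k-q^k\|. \tag{5}
$$

*Proof.* Apply (3) to the $p$ preparation steps and to the feedback step. ■

### B. A Resisting Oracle

For $K\in\mathbb R^{n\times n}$ with $\|K\|\le\kappa$, consider

$$
\min_u\ 0\quad\text{s.t.}\quad (I-K)u=\xi . \tag{6}
$$

This is the condensed OCP of steering $x_1=x_0-(I-K)u$ from $x_0=\xi$ to $x_1=0$. Here

$$
F(u,\lambda)=\big(-(I-K)^{\mathrm T}\lambda,\ (I-K)u\big),\qquad \eta=(0,\xi).
$$

The only approximation supplied is the orthogonal matrix $M$ obtained by setting $K=0$. In the Euclidean norm, Assumptions 1 and 2 hold with $\omega=0$. We start from $y^0=0$ and $\xi^0=0$. An evaluation reveals $Ku$ and $K^{\mathrm T}\lambda$, and an output with primal part $u$ has residual at least $\|\xi-(I-K)u\|$.

We construct $K$ while the scheme runs, as is customary for such bounds [11]. The construction follows an isometric dilation [17], revealed one direction at a time.

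Let $\beta=\sqrt{1-\kappa^2}$ and fix $n_0\ge1$. The oracle keeps $K$, two matrices $D,\Omega\in\mathbb R^{n_0\times n}$, a subspace $\mathcal U$, and a list of *recorded* vectors. Initially,

$$
\mathcal U=\mathbb R^{n_0}\times\{0\},\qquad \Omega=[\,I\ \ 0\,],\qquad D=\beta\Omega,\qquad K=\kappa^2\Omega^{\mathrm T}\Omega .
$$

An *update* with a unit vector $v\in\mathbb R^{n_0}$ picks a unit vector $f$ orthogonal to $\mathcal U$ and to all recorded vectors. With $V=vv^{\mathrm T}$, it sets

$$
\begin{aligned}
K^+&=K+\kappa fv^{\mathrm T}D, & D^+&=(I-V)D+vf^{\mathrm T},\\
\Omega^+&=(I-(1-\kappa)V)\Omega+\beta vf^{\mathrm T},\quad & \mathcal U^+&=\mathcal U+\operatorname{span}f .
\end{aligned} \tag{7}
$$

We fix $n$ in advance, larger than $n_0$ plus the total number of updates and recorded vectors, so that $f$ always exists. A *round* consists of $n_0$ updates in which $v$ runs through the standard basis.

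To answer an evaluation at $(u,\lambda)$, the oracle records $u$ and $\lambda$, updates with some $v$ such that $Du\in\operatorname{span}v$, and replies using $K^+$. It also records the primal part of every output. By adding dummy evaluations, we may assume that there are exactly $p$ per sample.

**Lemma 2:** The following statements hold.

1. The final matrix $K$ satisfies $\|K\|\le\kappa$ and agrees with all answers.
2. For $\xi\in\mathcal U$, an update replaces $\Omega\xi$ by $(I-(1-\kappa)V)\Omega\xi$.
3. Suppose that $u$ is recorded, $\xi\in\mathcal U$, and the next updates form a round. With $\Omega$ taken before that round, the final $K$ satisfies $\|\xi-(I-K)u\|\ge\kappa\|\Omega\xi\|$.

*Proof.* At all times $K$, $D$ and $\Omega$ vanish on $\mathcal U^\perp$, and the range of $K$ lies in $\mathcal U$. With $P_{\mathcal U}$ the orthogonal projector, we claim that also

$$
K^{\mathrm T}K+\kappa^2D^{\mathrm T}D=\kappa^2P_{\mathcal U},\qquad \Omega\Omega^{\mathrm T}=I,\qquad \Omega(I-K)=\beta D. \tag{8}
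$$

These identities hold initially. In an update we have $f^{\mathrm T}K=0$, $\Omega f=0$ and $(I-V)v=0$. Hence

$$
\begin{aligned}
(K^+)^{\mathrm T}K^+&=K^{\mathrm T}K+\kappa^2D^{\mathrm T}VD,\\
(D^+)^{\mathrm T}D^+&=D^{\mathrm T}(I-V)D+ff^{\mathrm T},\\
\Omega^+(\Omega^+)^{\mathrm T}&=I-V+\kappa^2V+\beta^2V=I,\\
\Omega^+(I-K^+)&=\beta(I-(1-\kappa)V)D+\beta vf^{\mathrm T}-\kappa\beta VD=\beta D^+ .
\end{aligned}
$$

This proves (8), and in particular $\|K\|\le\kappa$.

A recorded vector $x$ is orthogonal to every later $f$. Later updates therefore leave $K^{\mathrm T}x$ unchanged and replace $Dx$ by $(I-V)Dx$. Once $Dx=0$, it stays zero and $Kx$ no longer changes. The update that answers an evaluation makes $Du=0$, which proves the first statement. The second follows from $f^{\mathrm T}\xi=0$.

A round makes $Du=0$ for every previously recorded $u$, and it multiplies $\Omega\xi$ by $\kappa$. After the round, $Ku$ is final, and (8) gives $\Omega(\xi-(I-K)u)=\Omega\xi$. Since $\|\Omega\|=1$, the third statement follows. ■

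Because the scheme is deterministic, running it on the final problem (6) reproduces the same evaluations and outputs.

## IV. Advancing by More Than One Sample

### A. A Discounted Advanced State

The iterates of Algorithm 1 lag behind their targets, which suggests aiming further ahead. For look-ahead $m\ge1$, we choose

$$
\zeta^k=(1-\alpha^2)\sum_{i=0}^{m-2}\alpha^{2i}\eta^{k+i}+\alpha^{2(m-1)}\eta^{k+m-1}. \tag{9}
$$

This is a convex combination, so the advanced problem is the ordinary OCP at a weighted mean of future states. Exponentially weighted feedforward terms are familiar from preview control [18].

**Theorem 3:** Let Assumption 1 hold, with inequality constraints allowed. For every admissible sequence, Algorithm 1 with the targets (9) satisfies

$$
\|r\|_2\le\kappa\,\frac{\alpha+\alpha^{2m}}{1-\alpha^2}\,\|e\|_2 .
$$

*Proof.* By admissibility, (9) gives $\zeta^0=\eta^0=q^0$. Put $\hat\zeta^k=(\zeta^k-\alpha^2\zeta^{k+1})/(1-\alpha^2)$. Expanding the squares shows that

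$$
\|q^k-\zeta^k\|^2-\alpha^2\|q^k-\zeta^{k+1}\|^2=(1-\alpha^2)\|q^k-\hat\zeta^k\|^2-\frac{\alpha^2}{1-\alpha^2}\|\zeta^{k+1}-\zeta^k\|^2 .
$$

By (5), the left side is at most $\|q^k-\zeta^k\|^2-\|q^{k+1}-\zeta^{k+1}\|^2$. Its partial sums from $k=0$ are therefore nonpositive. The increments of $\zeta$ are a convex combination of shifts of $e$, so

$$
\|q-\hat\zeta\|_2\le\frac{\alpha}{1-\alpha^2}\|e\|_2 .
$$

We can rewrite (9) as $\zeta^k=\eta^k+\sum_{i=1}^{m-1}\alpha^{2i}e^{k+i}$. This gives

$$
\hat\zeta^k=\eta^k-\frac{\alpha^{2m}}{1-\alpha^2}\,e^{k+m}.
$$

The triangle inequality and the second bound in (5) finish the proof. ■

### B. The Filtered Advanced Step

The second scheme runs $m-1$ samples ahead of the plant and averages its stored iterates. It uses a pair of power complementary filters [20].

Let $m\ge2$, and let $E$ be a real polynomial of degree at most $m-2$ such that

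$$
E(0)=\alpha,\qquad B(s):=(1-s)E(s),\qquad \max_{|s|=1}|B(s)|<1. \tag{10}
$$

By the Fejér-Riesz theorem, there is a real polynomial $S$ of degree at most $m-1$ with $|S|^2+|B|^2=1$ on the unit circle. Since $B(1)=0$, we can choose its sign so that $S(1)=1$. We write $S_i$ and $B_i$ for the coefficients.

**Algorithm 2:** Filtered AS-RTI. For $\ell<m$, set $(y^\ell,q^\ell)=(y^0,\eta^0)$ and $W^\ell=0$.

1. *Preparation:* At sample $k$, put $\ell=k+m-1$ and
$$
t^\ell=\frac1{1-\alpha^2}\Big(\sum_{i\ge0}S_ie^{\ell-i}-\sum_{i\ge1}B_iW^{\ell-i}\Big).
$$
Take $p$ steps from $(y^{\ell-1},q^{\ell-1})$ toward $q^{\ell-1}+t^\ell$, and call the result $(y^\ell,q^\ell)$. Set
$$
d^\ell=q^\ell-q^{\ell-1},\qquad W^\ell=\big((1-\alpha^2)t^\ell-d^\ell\big)/\alpha .
$$
2. *Feedback:* With $\hat y^k=\sum_iS_iy^{k+i}$ and $\hat q^k=\sum_iS_iq^{k+i}$, output
$$
z^k=\hat y^k+M^{-1}(\eta^k-\hat q^k).
$$

The scheme has look-ahead $m$ and needs no more evaluations or QP solves than Algorithm 1.

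**Theorem 4:** Under Assumptions 1 and 2, Algorithm 2 has gain $\kappa\max_{|s|=1}|E(s)|$.

*Proof.* Let a real polynomial $P$ act on sequences by $(Px)^k=\sum_iP_ix^{k-i}$. Its adjoint is $(P^*x)^k=\sum_iP_ix^{k+i}$. These operators commute, and $S^*S+B^*B=I$.

By (3), we have $\|t^\ell-d^\ell\|\le\alpha\|t^\ell\|$. Consequently,

$$
\|d^\ell\|^2-\|W^\ell\|^2=\frac{1-\alpha^2}{\alpha^2}\Big(\alpha^2\|t^\ell\|^2-\|t^\ell-d^\ell\|^2\Big)\ge0. \tag{11}
$$

Since $B_0=\alpha$, the definitions of $t^\ell$ and $W^\ell$ combine to

$$
d=Se-BW. \tag{12}
$$

We first bound $d$. Choose $\rho>1$ with $\max_{|s|=\rho}|B(s)|<1$, and put $|x|_k^2=\sum_{i\le k}\rho^{2(i-k)}\|x^i\|^2$. Parseval's identity and causality give $|Px|_k\le\max_{|s|=\rho}|P(s)|\,|x|_k$. Thus (11) and (12) imply $|d|_k\le c_1|e|_k$, and therefore

$$
\|d\|_\infty\le c_2\|e\|_\infty,\qquad \|d\|_2\le c_2\|e\|_2. \tag{13}
$$

Here and below, the constants $c_i$ depend only on the filters.

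Now define $o=B^*e+S^*W$. From (12) and $S^*S+B^*B=I$, we obtain

$$
\|d\|_2^2+\|o\|_2^2=\|e\|_2^2+\|W\|_2^2,\qquad e-S^*d=Bo .
$$

The first identity and (11) give $\|o\|_2\le\|e\|_2$. The second says that $\eta-\hat q$ and $Eo$ have the same increments. Both sequences vanish for sufficiently negative indices, so they are equal. Hence

$$
\|\eta-\hat q\|_2\le\max_{|s|=1}|E(s)|\,\|e\|_2. \tag{14}
$$

Apply (3) to the step from $\hat y^k$ toward $F(\hat y^k)+\eta^k-\hat q^k$, whose solution is $z^k$. This yields

$$
r^k\le\kappa\|\eta^k-\hat q^k\|+\Big\|F(\hat y^k)-\sum_iS_iF(y^{k+i})\Big\|.
$$

Expand the last term around $y^k$. Its constant and linear parts cancel because $\sum_iS_i=1$. By Assumption 2, the remainder is at most $c_3\omega\sigma^2\sum_{i=1}^{m-1}\|d^{k+i}\|^2$. By (13), the $\ell_2$ norm of this sequence is at most $c_4\omega\sigma^2\|e\|_\infty\|e\|_2$. Together with (14), this proves (4). ■

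*Remark 2:* For $\alpha<1/2$, we may take $m=2$ and $E=\alpha$. Then $B=\alpha(1-s)$ and $S_{0},S_1=(1\pm\sqrt{1-4\alpha^2})/2$. The scheme averages two consecutive iterates and has gain $\kappa\alpha$.

*Remark 3:* Suppose that the preparation phases use an admissible predicted sequence $\tilde\eta$, each term being fixed when first needed, and that only the feedback phases use $\eta$. By the triangle inequality, the bounds of Theorems 3 and 4 then hold with the increments of $\tilde\eta$ and the additional term $\kappa\|\eta-\tilde\eta\|_2$.

## V. Optimal Tracking Estimates

We begin with a one-step prediction that may be wrong. The scheme receives $\tilde\eta^k$ before preparation phase $k$, and it has no other information about the future. For numbers $\Delta_k,\delta_k\ge0$, define

$$
g_0=0,\qquad g_k=\alpha(g_{k-1}+\Delta_k)+\delta_k. \tag{15}
$$

**Theorem 5:** Fix $T\ge1$, and consider parameters with $\|\tilde\eta^k-\eta^{k-1}\|\le\Delta_k$ and $\|\eta^k-\tilde\eta^k\|\le\delta_k$ for $k\le T$.

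1. Under Assumption 1, the AS-RTI satisfies $r^k\le\kappa g_k$ for all $k\le T$.
2. For every scheme, there are a problem (6) and such parameters for which $r^k\ge\kappa g_k$ holds for all $k\le T$ simultaneously.

*Proof.* By (5),

$$
\|\eta^k-q^k\|\le\delta_k+\alpha\big(\|\eta^{k-1}-q^{k-1}\|+\Delta_k\big).
$$

Induction gives $\|\eta^k-q^k\|\le g_k$, and the first statement follows from (5).

For the second, run the oracle with $n_0=1$ and $v=1$. Then $\Omega^{\mathrm T}$ is a unit vector in $\mathcal U$, and every update is a round. Suppose that $\xi^{k-1}\in\mathcal U$ and $\Omega\xi^{k-1}=g_{k-1}$, as is the case for $k=1$.

Announce the prediction $\tilde\xi^k=\xi^{k-1}+\Delta_k\Omega^{\mathrm T}$. After the $p$ evaluations, Lemma 2 gives $\Omega\tilde\xi^k=\alpha(g_{k-1}+\Delta_k)$. Using the current $\Omega$, announce the measurement $\xi^k=\tilde\xi^k+\delta_k\Omega^{\mathrm T}$. Then $\xi^k\in\mathcal U$ and $\Omega\xi^k=g_k$.

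The output $z^k$ is recorded before the next update, and we add one update after sample $T$. The third statement of Lemma 2 now gives $r^k\ge\kappa g_k$ for each $k$. ■

Thus momentum, secant updates and stored Krylov spaces cannot improve this worst case. The oracle uses the freedom to choose each increment after seeing the previous evaluations. A longer look-ahead takes that freedom away.

To quantify the effect, define for $\gamma>0$

$$
\Phi(\gamma)=\frac1\pi\int_0^\pi\log\min\{1,\ 2\gamma\sin(\theta/2)\}\,d\theta .
$$

This function is continuous and increases strictly from $-\infty$ to $0$. Let $\Gamma(\alpha)$ be the unique solution of

$$
\Phi(\Gamma)=\log\alpha. \tag{16}
$$

Since $\int_0^\pi\log(2\sin(\theta/2))\,d\theta=0$, we have $\Gamma(\alpha)=\alpha$ for $\alpha\le1/2$. Equation (16) has the form of reverse water-filling in rate distortion theory [2], with evaluations in the role of bits.

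**Theorem 6:** Let $\gamma<\Gamma(\alpha)$ and $m\ge0$. There is an admissible sequence with $e\neq0$ such that every scheme satisfies $\|r\|_2\ge\kappa\gamma\|e\|_2$ on some problem (6). This holds even if the scheme is told the whole sequence at the start.

*Proof.* We may assume $\gamma>0$. For large $T$ and $i=1,\dots,T$, put

$$
\psi_i(k)=\sqrt{\frac2{T+1}}\,\sin\frac{\pi ik}{T+1},\qquad \nu_i=2\sin\frac{\pi i}{2(T+1)} .
$$

The vectors $(\psi_i(k))_{k=1}^T$ are orthonormal. They vanish at $k=0$ and $k=T+1$, and

$$
\sum_{k=1}^{T+1}\big(\psi_i(k)-\psi_i(k-1)\big)^2=\nu_i^2 .
$$

Let $n_0\ge1$ be the number of indices with $\gamma\nu_i<1$, and let $a_i$ denote the standard basis vectors. We identify $\mathbb R^{n_0}$ with the initial subspace $\mathcal U$ and set

$$
\xi^{m+k}=\sum_{i=1}^{n_0}\frac{\psi_i(k)}{\nu_i}\,a_i\qquad(1\le k\le T),
$$

with $\xi=0$ at all other times. Then $\|e\|_2^2=n_0$.

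Run the oracle for $m+T$ samples. By Lemma 2, the restriction $P$ of $\Omega$ to $\mathbb R^{n_0}$ is now a product of $p(m+T)$ matrices $I-(1-\kappa)V$. Each has determinant $\kappa$, so $\det P=\alpha^{m+T}$.

Finish with one round. Lemma 2 gives $r^{m+k}\ge\kappa\|P\xi^{m+k}\|$ for $1\le k\le T$. We use the orthonormality of the $\psi_i$, then the inequality of arithmetic and geometric means, and then Hadamard's inequality $\prod_i\|Pa_i\|\ge\det P$. This yields

$$
\|r\|_2^2\ \ge\ \kappa^2\sum_{i=1}^{n_0}\frac{\|Pa_i\|^2}{\nu_i^2}\ \ge\ \kappa^2\gamma^2n_0\left(\frac{\alpha^{m+T}}{\prod_{i\le n_0}\gamma\nu_i}\right)^{2/n_0}.
$$

The integrand of $\Phi$ is monotone and integrable, so its Riemann sums converge. Hence

$$
\log\prod_{i\le n_0}\gamma\nu_i=T\,\Phi(\gamma)+o(T).
$$

Since $\Phi(\gamma)<\log\alpha$, the fraction in parentheses exceeds one for large $T$. ■

**Lemma 7:** For every $\gamma>\Gamma(\alpha)$, there is a real polynomial $E$ that satisfies (10) and $\max_{|s|=1}|E(s)|<\gamma$.

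*Proof.* Let $H$ be the outer function on the unit disc with boundary modulus $\min\{\gamma,1/|1-s|\}$ and $H(0)>0$, see [15, Ch. 17]. This modulus is symmetric under conjugation, so $H$ has real Taylor coefficients. In the disc, $|H|\le\gamma$ and $|(1-s)H|\le1$.

The number $\log H(0)$ is the mean of the logarithm of the boundary modulus, which equals $\Phi(\gamma)$. Therefore $\tau:=\alpha/H(0)<1$.

For $0<\vartheta<1$ and $|s|=1$, we have $|(1-s)H(\vartheta s)|\le1+(1-\vartheta)\gamma$. Choose $\vartheta$ so that $\tau(1+(1-\vartheta)\gamma)<1$. The function $\tau H(\vartheta s)$ then has the value $\alpha$ at zero and satisfies both required strict bounds. Its Taylor series converges uniformly on the unit circle, so a sufficiently long partial sum does so too. ■

**Theorem 8:** For the schemes and gains of Section II-B, the following statements hold.

1. $G_0=\kappa/(1-\alpha)$ and $G_1=\kappa\alpha/(1-\alpha)$.
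2. $G_m\ge\kappa\Gamma(\alpha)$ for all $m$, and $G_m\to G_\infty:=\kappa\Gamma(\alpha)$ as $m\to\infty$.
3. If $\alpha<1/2$, then $G_m=\kappa\alpha$ for all $m\ge2$.
4. $G_2<G_1<\pi G_\infty$, and $G_1/G_\infty\to\pi$ as $\alpha\to1$.

*Proof.* For $m=1$, apply Theorem 5 with $\delta_k=0$ and $\Delta_k=\|e^k\|$. Young's convolution inequality in (15) gives $\|g\|_2\le\alpha(1-\alpha)^{-1}\|e\|_2$.

Conversely, take $\Delta_k=1$ for $k\le T$ and keep the parameter constant afterwards. Then $\|e\|_2^2=T$, and $T^{-1}\sum_{k\le T}g_k^2\to\alpha^2/(1-\alpha)^2$. The problems (6) have $\omega=0$, so this bounds the gain from below. The case $m=0$ is the same with $\Delta_k=0$ and $\delta_k=\|e^k\|$.

The second statement follows from Theorem 6, Lemma 7 and Theorem 4. The third follows from Theorem 6 and Remark 2, because $G_m$ is nonincreasing in $m$.

Theorem 3 gives $G_2\le\kappa(\alpha+\alpha^4)/(1-\alpha^2)<G_1$. For $\alpha\le1/2$, we have $G_1/G_\infty=1/(1-\alpha)\le2$. For $\alpha>1/2$, put $x=1/\Gamma(\alpha)<2$. Since $2\sin(\theta/2)\le\theta$, equation (16) implies

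$$
\log\frac1\alpha=\frac1\pi\int_0^{2\arcsin(x/2)}\log\frac{x}{2\sin(\theta/2)}\,d\theta\ \ge\ \frac1\pi\int_0^x\log\frac x\theta\,d\theta=\frac x\pi. \tag{17}
$$

Hence

$$
\frac{G_1}{G_\infty}=\frac{\alpha x}{1-\alpha}\le\pi\,\frac{\alpha\log(1/\alpha)}{1-\alpha}<\pi. \tag{18}
$$

As $\alpha\to1$, we have $x\to0$, so the ratio of the two sides of (17) tends to one. The last fraction in (18) also tends to one, which proves the limit. ■

The lower bound of Theorem 6 also applies to the larger class of problems with inequality constraints. On that class, the bound of Theorem 3 tends to $G_1/(1+\alpha)$ as $m\to\infty$. This is at most $\tfrac43G_\infty$ for $\alpha\le1/2$. It is below $\tfrac\pi2G_\infty$ for $\alpha>1/2$, by (18) and $2\alpha\log(1/\alpha)<1-\alpha^2$. So with a long look-ahead, the rule (9) is within a factor $\pi/2$ of optimal even when the active set changes.

## VI. Numerical Values

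The table lists the gains divided by $\kappa$. Its entries are values of the formulas above, not simulation results.

| Scheme | $\alpha=0.25$ | $\alpha=0.5$ | $\alpha=0.75$ | $\alpha=0.9$ |
|---|---|---|---|---|
| RTI with post iterations, $G_0/\kappa$ | 1.33 | 2.00 | 4.00 | 10.00 |
| AS-RTI, $G_1/\kappa$ | 0.33 | 1.00 | 3.00 | 9.00 |
| Bound for rule (9), $m=2$ | 0.27 | 0.75 | 2.44 | 8.19 |
| Bound for rule (9), $m\to\infty$ | 0.27 | 0.67 | 1.71 | 4.74 |
| Optimal limit, $\Gamma(\alpha)$ | 0.25 | 0.50 | 1.12 | 3.03 |

When the preparation phase contracts strongly, the first predicted sample provides most of the benefit. When it contracts weakly, that sample changes little and the later ones matter more.

## VII. Conclusions and Outlook

Among deterministic schemes with a fixed number of evaluations and inexact Jacobians, the AS-RTI makes optimal worst-case use of a one-step prediction. Longer exact predictions reduce the $\ell_2$ gain strictly, but by less than a factor $\pi$. For smooth equality constrained problems and small increments, the filtered scheme approaches the optimal limit. It attains that limit with two predicted samples when $\kappa^p<1/2$.

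The hard problems have inexact constraint Jacobians, and their dimension grows with the number of samples. Better gains may therefore be possible in a fixed dimension, or when only the Hessian is approximated. We have not determined $G_m$ for finite $m\ge2$ and $\alpha\ge1/2$, nor the exact optimum with inequality constraints for $m\ge2$. The closed-loop stability of the two new schemes also remains to be studied.

## References

[1] H. G. Bock, M. Diehl, E. A. Kostina, and J. P. Schlöder. Constrained optimal feedback control of systems governed by large differential algebraic equations. In *Real-Time PDE-Constrained Optimization*. SIAM, 2007.

[2] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[3] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[4] P. Deuflhard. *Newton Methods for Nonlinear Problems*. Springer, 2004.

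[5] M. Diehl, H. G. Bock, J. P. Schlöder, R. Findeisen, Z. Nagy, and F. Allgöwer. Real-time optimization and nonlinear model predictive control of processes governed by differential-algebraic equations. *Journal of Process Control*, 12(4):577–585, 2002.

[6] J. Frey, A. Nurkanović, and M. Diehl. Advanced-step real-time iterations with four levels – new error bounds and fast implementation in acados. arXiv:2403.07101, 2024.

[7] T. Kamijima, N. Marumo, and A. Takeda. A simple yet highly accurate prediction-correction algorithm for time-varying optimization. arXiv:2504.05798, 2025.

[8] S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.

[9] Y. Li, G. Qu, and N. Li. Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit. arXiv:1801.07780, 2018.

[10] L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.

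[11] A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8(2):153–175, 1992.

[12] A. Nurkanović, A. Zanelli, S. Albrecht, and M. Diehl. The advanced step real time iteration for NMPC. In *Proceedings of the IEEE Conference on Decision and Control*, 2019.

[13] A. Nurkanović, A. Zanelli, G. Frison, S. Albrecht, and M. Diehl. Contraction properties of the advanced step real-time iteration for NMPC. In *Proceedings of the IFAC World Congress*, 2020.

[14] J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of the International Conference on Machine Learning*, 2022.

[15] W. Rudin. *Real and Complex Analysis*. McGraw-Hill, 3rd edition, 1987.

[16] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis. Time-varying convex optimization: Time-structured algorithms and applications. arXiv:2006.08500, 2020.

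[17] B. Sz.-Nagy and C. Foias. *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[18] M. Tomizuka. Optimal continuous finite preview problem. *IEEE Transactions on Automatic Control*, 20(3):362–365, 1975.

[19] Q. Tran-Dinh, C. Savorgnan, and M. Diehl. Adjoint-based predictor-corrector sequential convex programming for parametric nonlinear optimization. *SIAM Journal on Optimization*, 22(4):1258–1284, 2012.

[20] P. P. Vaidyanathan. *Multirate Systems and Filter Banks*. Prentice Hall, 1993.

[21] X. Yang and L. T. Biegler. Advanced-multi-step nonlinear model predictive control. *Journal of Process Control*, 23(8):1116–1128, 2013.

[22] V. M. Zavala and L. T. Biegler. The advanced-step NMPC controller: Optimality, stability and robustness. *Automatica*, 45:86–93, 2009.
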